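\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\bm{F}}
\newcommand{\D}{\bm{D}}
\newcommand{\I}{\bm{I}}
\newcommand{\e}{\bm{e}}
\newcommand{\R}{\mathbb{R}}

\title{Optimally Damped Higher-Order Langevin Dynamics\\ with Prescribed Speed and Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order Langevin diffusion models turn data into Gaussian noise through $n-1$ auxiliary variables. Sterling, Gueli, El-Laham and Bugallo proved that, when these variables form a chain with fixed friction, critical damping maximizes the rate of convergence. Their method, HOLD++, fixes the speed of the data variable instead, and at unit speed it has rate $\sqrt{2n-3}$. We solve the optimization problem with both constraints, over all linear dynamics that preserve the Gaussian prior and for every prescribed number $r$ of derivatives of the data path. The best rate at unit speed is the reciprocal of the first positive zero of an explicit polynomial. The optimizer is critically damped, and it is unique up to an orthogonal change of the auxiliary variables. For $r=n-1$ this proves that HOLD++ is optimal under its own normalization. For every $r\le n-3$ the optimizer is strictly faster than HOLD++, and for $r=1$ its rate is $\cot(\pi/2n)\sim 2n/\pi$. Coupling different data coordinates cannot improve this last rate.
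\end{abstract}

\section{Introduction}

A diffusion model generates samples by reversing a stochastic differential equation (SDE) that carries the data to a Gaussian prior \cite{song}. The forward SDE is a design choice. It should approach the prior quickly, and it is helpful if the data move along smooth paths. Critically-damped Langevin dynamics \cite{cld} smooths the paths with a velocity variable, and higher-order Langevin dynamics (HOLD) \cite{hold} uses several auxiliary variables. In order $n\ge2$, the drift matrix of HOLD is
\begin{equation}\label{eq:chain}
\F=\sum_{k=1}^{n-1}\gamma_k\left(\e_k\e_{k+1}^T-\e_{k+1}\e_k^T\right)-\xi\,\e_n\e_n^T ,
\end{equation}
where $\e_1,\dots,\e_n$ is the standard basis and the data occupy the first coordinate. We call such a matrix a \emph{chain}. The exponential rate of convergence to the prior is
\[
\rho(\F)=-\max\operatorname{Re}\left(\operatorname{eig}(\F)\right).
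\]
We call $\F$ \emph{stable} if $\rho(\F)>0$, and \emph{critically damped} if, in addition, all its eigenvalues coincide.

Sterling, Gueli, El-Laham and Bugallo \cite[Theorem 3]{holdpp} showed that the chain $\F_*$ with
\begin{equation}\label{eq:ak}
\gamma_k=a_k:=\sqrt{\frac{k(2n-k)}{4(n-k)^2-1}},\qquad \xi=n,
\end{equation}
has characteristic polynomial $(\lambda+1)^n$. Their optimality theorem \cite[Theorem 2]{holdpp} states that critical damping maximizes $\rho$ among chains with a given friction $\xi$. It follows from the trace bound $\rho\le\xi/n$. Their method, HOLD++, uses the drift $\sqrt{2n-3}\,\F_*$, which is normalized by $\gamma_1=1$.

This leaves two questions. Is critical damping still optimal when the fixed quantity is $\gamma_1$, the speed of the data variable? And is a chain the best use of $n-1$ auxiliary variables? The answers are yes and, for $n\ge4$, no. Our contributions are the following.
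\begin{itemize}
\item Every stable chain satisfies $\rho\le\sqrt{2n-3}\,|\gamma_1|$, with equality only under critical damping (Theorem \ref{thm:chain}).
\item Among all linear dynamics that preserve the prior, with friction at most $\xi$, speed at most $\gamma$ and $r$ times differentiable data paths, the best rate is exactly $\min\{\xi/n,\ \kappa_{n,r}\gamma\}$. The constant $\kappa_{n,r}$ and an optimizer are explicit, and $\kappa_{n,1}=\cot(\pi/2n)$. This is the main result (Theorem \ref{thm:main}).
\item The constant $\cot(\pi/2n)$ remains optimal when the data coordinates may interact (Theorem \ref{thm:coupled}).
\item Among chains with real eigenvalues, critical damping is optimal whichever single parameter is fixed (Theorem \ref{thm:real}).
\end{itemize}
After a review of earlier work, Section \ref{sec:simple} treats chains and Section \ref{sec:methods} sets up the general problem. Section \ref{sec:opt} proves the main theorem. Section \ref{sec:other} states the two complementary results, Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

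\section{Related Works}

The closest work is \cite{holdpp}, which extends the second- and third-order results of \cite{cld,toldpp}. Its authors point out that their proof does not cover the normalization $\gamma_1=1$, and they assert that the two optimizers differ by a scale factor. Scaling alone does not give this, because $\rho/\xi$ and $\rho/\gamma_1$ are different scale-invariant objectives. For $n=2$, every underdamped chain maximizes the first and none maximizes the second. The later paper \cite{memorization} uses optimality under $\gamma_1=1$, with a reference to \cite{holdpp}. Theorem \ref{thm:chain} supplies a proof for all $n$; we know of no earlier one.

General linear dynamics with auxiliary variables were proposed for generative modeling in \cite{singhal}, where the drift is learned. The fastest Ornstein--Uhlenbeck process with a given Gaussian equilibrium is determined in \cite{lnp,gm,as}. Those works constrain the noise, which in our setting corresponds to constraining $\xi$. Fixing the speed is the normalization used for second-order lifts \cite{el,blw}. That theory bounds the rate $\lambda$ in an estimate $Ce^{-\lambda t}$ by a multiple of $1+\log C$, and \cite{blw} works out a third-order Gaussian example. Our bounds involve no prefactor $C$ and depend instead on the number of variables.

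Several of our tools are classical. Lemma \ref{lem:mix} is an instance of Feynman's parameter formula, or of a Dirichlet average \cite{carlson}. The polynomials attached to $\F_*$ are Romanovski polynomials, and their differential equations are known; we derive what we need. Gauss quadrature and the Christoffel--Darboux formula can be found in \cite{szego}. If $r=1$ and the eigenvalues are assumed to coincide, our inequality reduces, after a Cayley transform, to Fej\'er's bound on the first coefficient of a nonnegative trigonometric polynomial \cite{fejer}; see \cite{hh,bc} for operator versions. For a \emph{fixed} weight, second-moment problems of the kind we meet are solved in de Branges spaces in \cite{carneiro,ramos}. Here the weight depends on the eigenvalues of $\F$, and the task is to optimize over them as well.

\section{The Simple Case: Chains}\label{sec:simple}

Chains already show the main idea. Let $\F$ be any stable real $n\times n$ matrix with $\D:=-(\F+\F^T)\succeq0$, and put
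\[
\chi(\lambda)=\det(\lambda\I-\F),\qquad w(\omega)=|\chi(\ii\omega)|^{-2}.
\]
The weight $w$ is even. Integrals without limits are over $\R$. For $\bm u\in\R^n$, define a function of $t\ge0$ and its Fourier transform by
\[
\bm f_{\bm u}(t)=\D^{1/2}\exp(\F^Tt)\bm u,\qquad \hat{\bm f}_{\bm u}(\omega)=\D^{1/2}(\ii\omega\I-\F^T)^{-1}\bm u .
\]
The derivative of $\exp(\F t)\exp(\F^Tt)$ is $-\exp(\F t)\D\exp(\F^Tt)$. Integrating this and applying Plancherel's theorem gives
\begin{equation}\label{eq:plancherel}
\bm u^T\bm v=\int_0^\infty \bm f_{\bm u}^T\bm f_{\bm v}\,dt=\frac1{2\pi}\int\hat{\bm f}_{\bm u}^{\,*}\hat{\bm f}_{\bm v}\,d\omega .
\end{equation}

A stable chain has $\xi>0$ and all $\gamma_k\neq0$. After changing the signs of some coordinates, we may and do assume that all $\gamma_k>0$. Define
\begin{equation}\label{eq:rec}
P_0=1,\qquad P_1=\omega,\qquad P_{k+1}=\omega P_k-\gamma_k^2P_{k-1}\quad(1\le k\le n-1),
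\end{equation}
and $p_k=P_k/(\gamma_1\cdots\gamma_k)$ for $k\le n-1$. As for any such recurrence, $P_k$ has the parity of $k$, its zeros are real and simple, and $P_k'P_{k-1}-P_kP_{k-1}'>0$ on $\R$.

\begin{lemma}\label{lem:op}
For a stable chain there is a constant $C>0$ such that
\begin{equation}\label{eq:transfer}
\hat{\bm f}_{\e_{k+1}}(\omega)=C\,\frac{\ii^kp_k(\omega)}{\chi(\ii\omega)}\,\e_n\qquad(0\le k\le n-1).
\end{equation}
The polynomials $p_0,\dots,p_{n-1}$ are orthonormal for the density $w/\int w$, and $P_n$ is orthogonal to all polynomials of degree at most $n-2$.
\end{lemma}

\begin{proof}
Let $v_{k+1}=\ii^kP_k(\omega)\gamma_{k+1}\cdots\gamma_{n-1}$. By (\ref{eq:rec}), $(\ii\omega\I-\F)\bm v=(\ii^nP_n+\xi\ii^{n-1}P_{n-1})\e_n$. Expansion of the tridiagonal determinant shows that this scalar factor is $\chi(\ii\omega)$. Since $\D=2\xi\e_n\e_n^T$, we obtain (\ref{eq:transfer}) with $C=\sqrt{2\xi}\,\gamma_1\cdots\gamma_{n-1}$. Orthonormality follows from (\ref{eq:plancherel}). Finally,
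\[
\int P_nP_jw=\int P_{n-1}\,\omega P_j\,w-\gamma_{n-1}^2\int P_{n-2}P_jw .
\]
Both terms vanish for $j<n-2$, and they cancel for $j=n-2$.
\end{proof}

In particular, a stable chain is determined by its eigenvalues, and $\gamma_1^2=\int\omega^2w/\int w$. The next lemma writes every weight $w$ as an average of shifted weights of critically damped systems.

\begin{lemma}\label{lem:mix}
Let $\F$ be a stable real matrix and $\rho=\rho(\F)$. There are bounded real random variables $c$ and $y\ge\rho$ such that
\[
w(\omega)=\mathbb E\,w_{c,y}(\omega),\qquad w_{c,y}(\omega):=\left((\omega-c)^2+y^2\right)^{-n}.
\]
If $\F$ is not critically damped, then $y>\rho$ almost surely.
\end{lemma}

\begin{proof}
Write the eigenvalues as $-y_j+\ii c_j$, so that $w=\prod_jA_j^{-1}$ with $A_j=(\omega-c_j)^2+y_j^2$. Let $\bm\theta$ be uniform on the simplex $\{\theta_j\ge0,\ \sum_j\theta_j=1\}$. The substitution $\bm t=s\bm\theta$ gives
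\[
\prod_jA_j^{-1}=\int_{\R_+^n}e^{-\sum_jt_jA_j}\,d\bm t=\mathbb E\Big[\Big(\sum_j\theta_jA_j\Big)^{-n}\Big].
\]
Moreover $\sum_j\theta_jA_j=(\omega-c)^2+y^2$, where
\[
c=\sum_j\theta_jc_j,\qquad y^2=\sum_j\theta_j\left(y_j^2+(c_j-c)^2\right)\ge\rho^2 .
\]
Equality at an interior point of the simplex forces all $y_j=\rho$ and all $c_j$ to be equal. As $\F$ is real, the $c_j$ then vanish.
\end{proof}

\begin{theorem}\label{thm:chain}
Every stable chain satisfies $\rho(\F)\le\sqrt{2n-3}\,\gamma_1$. Equality holds if and only if $\F$ is a positive multiple of $\F_*$.
\end{theorem}

\begin{proof}
Integrating the derivative of $x(1+x^2)^{1-n}$ gives $(2n-3)\int x^2w_{0,1}=\int w_{0,1}$. By Lemma \ref{lem:mix},
\[
\gamma_1^2\int w=\int\omega^2w=\mathbb E\left[\Big(c^2+\frac{y^2}{2n-3}\Big)\int w_{c,y}\right]\ge\frac{\rho^2}{2n-3}\int w .
\]
Equality requires critical damping, and hence $\F=\rho\F_*$. Conversely, $a_1^2=1/(2n-3)$.
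\end{proof}

\section{Methods}\label{sec:methods}

We now drop the chain structure. As in \cite{holdpp}, the data coordinates evolve independently, so it is enough to consider one of them. Let
\[
d\bm x_t=\F\bm x_t\,dt+\bm G\,d\bm B_t,\qquad q_t=\e_1^T\bm x_t,
\]
where $\bm x_t\in\R^n$, $\bm B_t$ is a standard Brownian motion of any dimension, and $q_t$ is the data variable. The prior $\mathcal N(\bm0,L^{-1}\I)$ is invariant exactly when $\bm G\bm G^T=L^{-1}\D$. Thus the possible drifts are those with $\D\succeq0$.

\begin{definition}
For $1\le r\le n-1$, let $\mathcal A_{n,r}$ be the set of stable real $n\times n$ matrices $\F$ such that $\D\succeq0$ and
\begin{equation}\label{eq:smooth}
\D(\F^T)^j\e_1=\bm 0\qquad(0\le j<r).
\end{equation}
The \emph{speed} of $\F$ is $\gamma(\F)=\|\F^T\e_1\|$, and its \emph{friction} is $\xi(\F)=-\operatorname{Tr}\F$.
\end{definition}

Condition (\ref{eq:smooth}) says that $\e_1^T\F^j\bm G=\bm0$ for $j<r$. Equivalently, $q_t$ is $r$ times continuously differentiable, with $q_t^{(j)}=\e_1^T\F^j\bm x_t$ for $j\le r$. In equilibrium, $\gamma(\F)^2=\mathbb E\dot q_t^2/\mathbb Eq_t^2$. A stable chain belongs to every $\mathcal A_{n,r}$, and it has speed $\gamma_1$ and friction $\xi$.

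\begin{lemma}\label{lem:speed}
If $\F\in\mathcal A_{n,r}$, then $\hat{\bm f}_{\e_1}(\omega)=\bm R(\omega)/\chi(\ii\omega)$ for a nonzero vector polynomial $\bm R$ of degree at most $n-1-r$. With $N=\|\bm R\|^2$,
\[
\gamma(\F)^2=\frac{\int\omega^2Nw}{\int Nw}.
\]
\end{lemma}

\begin{proof}
Cramer's rule shows that $\bm R$ is a polynomial. For large $\omega$ we have $\hat{\bm f}_{\e_1}=\sum_{j\ge0}(\ii\omega)^{-j-1}\D^{1/2}(\F^T)^j\e_1$, which is $O(|\omega|^{-r-1})$ by (\ref{eq:smooth}). This bounds the degree. Since $\D\e_1=\bm0$, we also have $\hat{\bm f}_{\F^T\e_1}=\ii\omega\hat{\bm f}_{\e_1}$. Now apply (\ref{eq:plancherel}) to $\e_1$ and to $\F^T\e_1$.
\end{proof}

The optimum will be described by the polynomials $P_k^*$ and $p_k^*$ of the chain $\F_*$, given by (\ref{eq:rec}) with $\gamma_k=a_k$. Their weight is $w_*(x)=(1+x^2)^{-n}$. From now on, let
\begin{equation}\label{eq:defs}
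m=2\left\lceil\frac{n-r}2\right\rceil,\qquad \tau=\text{the smallest positive zero of }P_m^*,\qquad \kappa_{n,r}=\frac1\tau .
\end{equation}
So $m$ is the even member of $\{n-r,\,n-r+1\}$, and $2\le m\le n$. Since $P_m^*$ is even and has simple zeros, $P_m^*(0)\ne0$. Let $\bm u_*$ be the unit vector in the direction of
\begin{equation}\label{eq:ustar}
\sum_{j=0}^{m/2-1}(-1)^jp^*_{2j}(\tau)\,\e_{2j+1}.
\end{equation}

\begin{lemma}\label{lem:ode}
Put $\nu=n-m$ and $\Lambda=m(2n-1-m)$. The polynomial $P=P_m^*$ satisfies
\begin{equation}\label{eq:polyode}
(1+x^2)P''-2(n-1)xP'+\Lambda P=0 .
\end{equation}
On $(-\pi/2,\pi/2)$, the function $\psi(\varphi)=\cos^n\varphi\;P_m^*(\tan\varphi)$ satisfies
\begin{align}
\psi'&=-\nu\tan\varphi\;\psi+\frac{n^2-\nu^2}{2\nu+1}\cos^n\varphi\;P_{m-1}^*(\tan\varphi),\label{eq:first}\\
\psi''&=(V-n^2)\psi,\qquad V(\varphi):=\frac{\nu(\nu-1)}{\cos^2\varphi}.\label{eq:second}
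\end{align}
\end{lemma}

The proof is in Appendix \ref{app:ode}.

\section{Optimality of Critical Damping}\label{sec:opt}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $1\le r\le n-1$.
\begin{enumerate}
\item[(a)] Every $\F\in\mathcal A_{n,r}$ satisfies $\rho(\F)\le\kappa_{n,r}\,\gamma(\F)$.
\item[(b)] The matrices in $\mathcal A_{n,r}$ that attain equality are exactly the matrices $\rho\,\bm O^T\F_*\bm O$, where $\rho>0$ and $\bm O$ is orthogonal with first column $\bm u_*$. All of them are critically damped.
\item[(c)] For all $\gamma,\xi>0$,
\[
\max\left\{\rho(\F):\ \F\in\mathcal A_{n,r},\ \gamma(\F)\le\gamma,\ \xi(\F)\le\xi\right\}=\min\left\{\frac\xi n,\ \kappa_{n,r}\,\gamma\right\}.
\]
\item[(d)] With $\Lambda=m(2n-1-m)$,
\[
\kappa_{n,n-1}=\sqrt{2n-3},\qquad \kappa_{n,1}=\cot\frac{\pi}{2n},\qquad \frac{\Lambda+2n-3}{3}\le\kappa_{n,r}^2\le\frac\Lambda2 .
\]
In particular, $\kappa_{n,r}$ is of order $\sqrt{n(n-r)}$, and $\kappa_{n,r}>\sqrt{2n-3}$ exactly when $r\le n-3$.
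\end{enumerate}
\end{theorem}

For large $\gamma$, part (c) returns the optimal rate $\xi/n$ of \cite{holdpp}. Part (b) says that the optimal process is a rescaled HOLD++ process in which the data are placed along $\bm u_*$ instead of $\e_1$. We prove the theorem in three steps.

\subsection{From One Weight to All Weights}

We want to use Lemma \ref{lem:mix} as in Theorem \ref{thm:chain}. The difficulty is that $N$ is no longer constant and is not symmetric about the random center $c$. We therefore need an inequality for $w_*$ that holds about every center, with the constant of the centered case.

\begin{lemma}\label{lem:key}
For every polynomial $N\ge0$ of degree at most $2m-4$ and every $b\in\R$,
\[
\int(x-b)^2Nw_*\ge\tau^2\int Nw_* .
\]
\end{lemma}

Appendix \ref{app:key} proves this by a rearrangement argument, which uses that $m$ is even.

Let $w$ be the weight of a stable real matrix $\F$, and let $N\ge0$ be a nonzero polynomial of degree at most $2m-4$. Substitute $\omega=c+yx$ and apply Lemma \ref{lem:key} with $b=-c/y$. This gives $\int\omega^2Nw_{c,y}\ge\tau^2y^2\int Nw_{c,y}$. Taking expectations as in Lemma \ref{lem:mix}, we obtain
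\begin{equation}\label{eq:star}
\int\omega^2Nw\ge\tau^2\rho(\F)^2\int Nw,\quad\text{strictly unless $\F$ is critically damped.}
\end{equation}

We also need Gauss quadrature in the following form. Let $Q$ be monic of degree $m$, with simple real zeros, and $w$-orthogonal to all polynomials of degree at most $m-2$. Then there are weights $\mu_x>0$ such that
\begin{equation}\label{eq:quad1}
\int Hw=\sum_{Q(x)=0}\mu_xH(x)\qquad(\deg H\le2m-2).
\end{equation}
To see this, divide $H$ by $Q$ and interpolate the remainder. Positivity follows by taking $H$ to be the square of a Lagrange basis polynomial. If $m\le n-1$ and $Q$ is also orthogonal to degree $m-1$, the same argument covers degree $2m-1$. Subtracting a multiple of $Q^2$ then gives
\begin{equation}\label{eq:quad2}
\int Hw=\sum_{Q(x)=0}\mu_xH(x)+H_{2m}\int Q^2w\qquad(\deg H\le2m),
\end{equation}
where $H_{2m}$ is the coefficient of $\omega^{2m}$ in $H$.

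\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take $N$ from Lemma \ref{lem:speed}. If $m=n-r+1$, then $\deg N\le2m-4$, and (\ref{eq:star}) gives $\gamma(\F)\ge\tau\rho(\F)$.

If $m=n-r$, then $m\le n-1$ and $\deg N\le2m-2$. Let $Q$ be the monic orthogonal polynomial of degree $m$ for $w$. It is even with simple real zeros, so $Q(0)\neq0$. Let $x_1$ be its smallest positive zero. For $H=(\omega^2-x_1^2)N$, every term on the right of (\ref{eq:quad2}) is nonnegative. Hence $\gamma(\F)\ge x_1$. The polynomial $N_0=\left(Q/(\omega^2-x_1^2)\right)^2$ has degree $2m-4$, and $\int(\omega^2-x_1^2)N_0w=0$ by orthogonality. Applying (\ref{eq:star}) to $N_0$ gives $x_1\ge\tau\rho(\F)$.

In both cases the inequality is strict unless $\F$ is critically damped.
\end{proof}

\subsection{From Polynomials Back to Matrices}

Let $S(\omega)=P_m^*(\omega)/(\omega^2-\tau^2)$. This is an even polynomial of degree $m-2$ whose zeros are real, simple and nonzero.

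\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By scaling, it suffices to treat $\rho=1$.

First let $\F=\bm O^T\F_*\bm O$ with $\bm O\e_1=\bm u_*$. The vector $\bm u_*$ is supported on the first $m-1$ coordinates and $\F_*$ is tridiagonal. So the last coordinate of $(\F_*^T)^j\bm u_*$ vanishes for $j\le n-m$. Since $r-1\le n-m$, we have $\F\in\mathcal A_{n,r}$. By (\ref{eq:transfer}) and (\ref{eq:ustar}), the polynomial $\bm R$ of Lemma \ref{lem:speed} is a constant vector times $\sum_{j<m/2}p^*_{2j}(\tau)p^*_{2j}(\omega)$. This is the even part of the Christoffel--Darboux sum
\[
\sum_{k=0}^{m-1}p_k^*(\tau)p_k^*(\omega)=\frac{P_{m-1}^*(\tau)}{(a_1\cdots a_{m-1})^2}\,\frac{P_m^*(\omega)}{\omega-\tau},
\]
so it is a nonzero multiple of $S$. By Lemma \ref{lem:op}, $\int(\omega^2-\tau^2)S^2w_*=\int P_m^*Sw_*=0$. Hence $\gamma(\F)=\tau$, and equality holds in (a).

Conversely, let $\F\in\mathcal A_{n,r}$ have $\rho(\F)=1$ and $\gamma(\F)=\tau$. By the proof of (a), $\F$ is critically damped, so $w=w_*$. The polynomial $H=(\omega^2-\tau^2)\|\bm R\|^2$ satisfies $\int Hw_*=0$. Take $Q=P_m^*$, and apply (\ref{eq:quad1}) if $m=n-r+1$ or (\ref{eq:quad2}) if $m=n-r$. All terms on the right are nonnegative, so all vanish. Therefore $\deg\bm R\le m-2$, and $\bm R$ vanishes at the $m-2$ zeros of $S$. It follows that $\bm R$ is $S$ times a constant vector. This vector is real, because $\bm R(0)$ is real.

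Consequently $\bm f_{\e_1}(t)=f(t)\bm z$, where $\bm z$ is a real unit vector and $f$ is the function of unit $L^2$ norm whose transform is a positive multiple of $S(\omega)/(1+\ii\omega)^n$. The function $f$ does not depend on $\F$. Since $S(\ii)\ne0$, it is $e^{-t}$ times a polynomial of degree exactly $n-1$. Thus $f,f',\dots,f^{(n-1)}$ are linearly independent. By (\ref{eq:plancherel}),
\[
\left((\F^T)^j\e_1\right)^T(\F^T)^l\e_1=\int_0^\infty f^{(j)}f^{(l)}\,dt\qquad(j,l\ge0).
\]
So the vectors $(\F^T)^j\e_1$ span $\R^n$, and their inner products are the same for every optimizer. Let $\F_0$ be one of the optimizers constructed above. There is then an orthogonal $\bm U$ with $\bm U(\F^T)^j\e_1=(\F_0^T)^j\e_1$ for all $j\ge0$. Hence $\bm U\e_1=\e_1$ and $\F=\bm U^T\F_0\bm U$, which has the stated form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
The upper bound combines (a) with the trace bound $n\rho(\F)\le\xi(\F)$. A matrix from (b) has speed $\rho/\kappa_{n,r}$ and friction $n\rho$, so it is feasible for $\rho=\min\{\xi/n,\kappa_{n,r}\gamma\}$.
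\end{proof}

\subsection{From Coefficients to the Constant}

\begin{proof}[Proof of Theorem \ref{thm:main}(d)]
If $r\ge n-2$, then $m=2$ and $P_2^*=x^2-1/(2n-3)$, so $\kappa_{n,r}=\sqrt{2n-3}$. If $r=1$, then $\nu\in\{0,1\}$ and $V=0$. By (\ref{eq:second}), the even function $\psi$ is then a multiple of $\cos n\varphi$, so $\tau=\tan(\pi/2n)$.

In general, write $P_m^*(x)/P_m^*(0)=\prod_{j=1}^{m/2}(1-\beta_jx^2)$. The $\beta_j$ are positive and $\max_j\beta_j=\kappa_{n,r}^2$. Comparing coefficients in (\ref{eq:polyode}) gives
\begin{equation}\label{eq:coeffs}
\frac{P_m^*(x)}{P_m^*(0)}=1-\frac\Lambda2x^2+\frac{\Lambda(\Lambda-4n+6)}{24}x^4-\cdots .
\end{equation}
Hence $\sum_j\beta_j=\Lambda/2$ and $\sum_j\beta_j^2=\Lambda(\Lambda+2n-3)/6$. The two bounds follow from $\sum_j\beta_j^2/\sum_j\beta_j\le\max_j\beta_j\le\sum_j\beta_j$. Finally, if $r\le n-3$, then $4\le m\le n$ and $\Lambda-2(2n-3)=(m-2)(2n-3-m)>0$. The lower bound then exceeds $2n-3$.
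\end{proof}

\section{Other Constraints}\label{sec:other}

For $h$-dimensional data, the dynamics above have drift $\F\otimes\I_h$. One might hope to gain by letting the data coordinates share their auxiliary variables. The next theorem gives the exact limits of this when the data paths are required to be once differentiable.

\begin{theorem}\label{thm:coupled}
Let $1\le h<K$. Let $\mathcal F$ be a stable real $K\times K$ matrix such that $\mathcal D=-(\mathcal F+\mathcal F^T)\succeq0$ and $\mathcal D\e_1=\dots=\mathcal D\e_h=\bm0$. Let $\sigma_1\le\dots\le\sigma_h$ be the singular values of the matrix formed by the first $h$ rows of $\mathcal F$. Then
\[
\sigma_l\ge\rho(\mathcal F)\tan\frac{\pi l}{2K}\qquad(1\le l\le h).
\]
For all $h$ and $K$, there is a critically damped $\mathcal F$ of this kind that attains equality for all $l$ at once.
\end{theorem}

The $\sigma_l$ are the principal speeds of the data. If $K=nh$ and the speed is at most $1$ in every data direction, the case $l=h$ gives $\rho(\mathcal F)\le\cot(\pi/2n)$. Independent copies of the optimizer for $r=1$ are therefore optimal among all coupled dynamics.

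We also return to chains and fix a coefficient other than $\gamma_1$ or $\xi$. The following result covers chains with real eigenvalues, such as the overdamped ones to which HOLD++ is compared in \cite{holdpp}.

\begin{theorem}\label{thm:real}
A stable chain with real eigenvalues satisfies $\gamma_k\ge a_k\,\rho(\F)$ for every $1\le k\le n-1$. Equality for a single $k$ implies $\F=\rho(\F)\F_*$.
\end{theorem}

These theorems are proved in Appendices \ref{app:coupled} and \ref{app:real}.

\section{Examples}\label{sec:examples}

For $m=4$, formula (\ref{eq:coeffs}) gives $\kappa_{n,r}^2=2n-5+2\sqrt{(2n-5)(n-2)/3}$. Together with Theorem \ref{thm:main}(d), this yields Table \ref{tab:rates}.

\begin{table}[ht]
\centering
\begin{tabular}{cccccccc}
\toprule
$n$ & HOLD++ & $r=1$ & $r=2$ & $r=3$ & $r=4$ & $r=5$ & $r=6$\\
\midrule
2 & 1.000 & 1.000 & & & & & \\
3 & 1.732 & 1.732 & 1.732 & & & & \\
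4 & 2.236 & \textbf{2.414} & 2.236 & 2.236 & & & \\
5 & 2.646 & \textbf{3.078} & \textbf{3.078} & 2.646 & 2.646 & & \\
6 & 3.000 & \textbf{3.732} & \textbf{3.621} & \textbf{3.621} & 3.000 & 3.000 & \\
7 & 3.317 & \textbf{4.381} & \textbf{4.381} & \textbf{4.092} & \textbf{4.092} & 3.317 & 3.317\\
\bottomrule
\end{tabular}
\caption{The optimal rate $\kappa_{n,r}$ at unit speed. Bold entries exceed the rate of HOLD++.}
\label{tab:rates}
\end{table}

The first new optimizer occurs at $n=4$ and $r=1$. Here $(a_1^2,a_2^2,a_3^2)=(1/5,\,4/5,\,5)$ and $\tau=\sqrt2-1$, and $\bm u_*$ is proportional to $(1,\,0,\,5\sqrt2-7,\,0)^T$. The rate at unit speed rises from $\sqrt5$ to $1+\sqrt2$.

The comparison extends to finite times. Let $\F_{++}=\sqrt{2n-3}\,\F_*$ and $\F_{\rm opt}=\kappa_{n,r}\bm O^T\F_*\bm O$, both of unit speed, and put $s=\kappa_{n,r}/\sqrt{2n-3}$. Then
\[
\exp(\F_{\rm opt}t)=\bm O^T\exp(\F_{++}st)\,\bm O\qquad(t\ge0).
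\]
So the operator norm of the propagator reaches any given level $s$ times sooner, and the closed forms of \cite{holdpp} for the mean and covariance still apply. For $r=1$ we have $s\sim\sqrt{2n}/\pi$. The price is a data path with fewer derivatives and a friction that is $s$ times larger. If the two frictions are made equal instead, the propagator norms agree and the speed of the data is $s$ times smaller.

\section{Conclusion}\label{sec:conclusion}

We have determined the best rate of a linear forward process for every order, speed, friction and smoothness. A critically damped process attains it in all cases. At fixed speed, HOLD++ is optimal exactly when at least $n-2$ derivatives of the data path are required. When one derivative suffices, the optimal rate grows linearly in $n$. These results concern the forward process only; we have not trained score networks and make no claim about sample quality. We also do not know whether Theorem \ref{thm:real} holds for every $k$ without the assumption of real eigenvalues. Theorem \ref{thm:chain} shows that it does for $k=1$.

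\appendix

\section{Proof of Lemma \ref{lem:ode}}\label{app:ode}

\begin{proof}
We omit the stars, and write $\mathcal T=(1+x^2)\frac{d}{dx}$ and $b_k=k(2n-k)/(2n-2k+1)$. We claim that for $1\le k\le n$,
\begin{align}
\mathcal TP_k&=kxP_k+b_kP_{k-1},\label{eq:A}\\
\mathcal TP_{k-1}&=(2n-k)xP_{k-1}-(2n-2k+1)P_k.\label{eq:B}
\end{align}
Both are immediate for $k=1$. Assume them for some $k\le n-1$. By (\ref{eq:ak}), $b_k=(2n-2k-1)a_k^2$. Substituting $a_k^2P_{k-1}=xP_k-P_{k+1}$ into (\ref{eq:A}) gives (\ref{eq:B}) for $k+1$. Next,
\begin{align*}
\mathcal TP_{k+1}&=(1+x^2)P_k+x\,\mathcal TP_k-a_k^2\,\mathcal TP_{k-1}\\
&=(k+1)x\left(xP_k-a_k^2P_{k-1}\right)+\left(1+(2n-2k+1)a_k^2\right)P_k .
\end{align*}
The last coefficient equals $1+k(2n-k)/(2n-2k-1)=b_{k+1}$. This gives (\ref{eq:A}) for $k+1$ and proves the claim.

Now take $k=m$. Apply $\mathcal T$ to (\ref{eq:A}), and eliminate $P_{m-1}$ by means of (\ref{eq:B}) and (\ref{eq:A}). The result is
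\[
\mathcal T^2P_m=2nx\,\mathcal TP_m-\Lambda(1+x^2)P_m,
\]
which is (\ref{eq:polyode}) multiplied by $1+x^2$. Under $x=\tan\varphi$, the operator $\mathcal T$ becomes $d/d\varphi$. With $\zeta=b_m\cos^n\varphi\;P_{m-1}(\tan\varphi)$, the two identities read
\[
\psi'=-\nu\tan\varphi\;\psi+\zeta,\qquad \zeta'=\nu\tan\varphi\;\zeta-(n^2-\nu^2)\psi .
\]
The first is (\ref{eq:first}). Differentiating it gives $\psi''=(-\nu\sec^2\varphi+\nu^2\tan^2\varphi+\nu^2-n^2)\psi$, which is (\ref{eq:second}).
\end{proof}

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

\begin{proof}
A nonnegative polynomial of degree at most $2m-4$ is a sum of squares of real polynomials of degree at most $m-2$. Define $\delta>0$ by
\[
\delta^2=\min\left\{\frac{\int(x-b)^2q^2w_*}{\int q^2w_*}:\ q\in\R[x],\ q\neq0,\ \deg q\le m-2\right\}.
\]
The integrals converge because $m\le n$. We must show that $\delta\ge\tau$.

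\emph{Step 1: two zeros at distance $2\delta$.} For a minimizer $q$, the polynomial $((x-b)^2-\delta^2)q$ is orthogonal to all polynomials of degree at most $m-2$. Its degree is at most $m$. By Lemma \ref{lem:op}, it equals $\alpha P_m^*+\beta P_{m-1}^*$ for some $(\alpha,\beta)\ne(0,0)$. This combination vanishes at $b\pm\delta$. Put
\[
\varphi_\pm=\arctan(b\pm\delta),\qquad J=[\varphi_-,\varphi_+],\qquad \ell=\varphi_+-\varphi_-\in(0,\pi).
\]

\emph{Step 2: a test function.} We construct a nonzero Lipschitz function $g\ge0$ on $J$ that has a zero, takes equal values at the two endpoints, and satisfies
\begin{equation}\label{eq:energy}
\int_J\left(g'^2+(V-n^2)g^2\right)\le0 .
\end{equation}
By (\ref{eq:second}), $\psi'^2+(V-n^2)\psi^2=(\psi\psi')'$. If $\beta=0$, then $\psi(\varphi_\pm)=0$ and $g=|\psi|$ has the required properties.

Suppose that $\beta\neq0$. Since $P_m^*$ and $P_{m-1}^*$ have no common zero, $P_m^*(b\pm\delta)\ne0$. The ratio $P_{m-1}^*/P_m^*$ takes the same value $-\alpha/\beta$ at both points. It is strictly decreasing on every interval free of poles, so $\psi$ has a zero $\varphi_0$ in the interior of $J$. Define
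\[
g=\frac{|\psi|}{|\psi(\varphi_-)|}\ \text{ on }[\varphi_-,\varphi_0],\qquad g=\frac{|\psi|}{|\psi(\varphi_+)|}\ \text{ on }[\varphi_0,\varphi_+].
\]
Then $g(\varphi_0)=0$ and $g(\varphi_\pm)=1$. By (\ref{eq:first}) and the equality of the two ratios, the integral in (\ref{eq:energy}) equals
\[
\frac{\psi'}{\psi}(\varphi_+)-\frac{\psi'}{\psi}(\varphi_-)=-\nu(\tan\varphi_+-\tan\varphi_-)=-2\nu\delta\le0 .
\]

\emph{Step 3: rearrangement.} Cut $J$ at a zero of $g$ and exchange the two pieces. Since the endpoint values agree, this produces a Lipschitz function that vanishes at both ends of an interval of length $\ell$. It has the same distribution and the same Dirichlet integral as $g$. Let $g_\circ$ be its symmetric decreasing rearrangement. The P\'olya--Szeg\H{o} inequality \cite[Lemma 7.17]{ll} states that this rearrangement does not increase the Dirichlet integral of a nonnegative function in $H^1(\R)$. Thus
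\[
g_\circ\in H_0^1(-\ell/2,\ell/2),\qquad \int (g_\circ')^2\le\int_Jg'^2,\qquad \int g_\circ^2=\int_Jg^2 .
\]
As $\nu$ is a nonnegative integer, $V$ is even and nondecreasing in $|\varphi|$. Among subsets of $(-\pi/2,\pi/2)$ of given measure, the centered interval therefore minimizes the integral of $V$. Applying this to the superlevel sets of $g^2$ gives $\int Vg_\circ^2\le\int_JVg^2$. Hence
\begin{equation}\label{eq:energy2}
\int_{-\ell/2}^{\ell/2}\left((g_\circ')^2+(V-n^2)g_\circ^2\right)\le0 .
\end{equation}

\emph{Step 4: comparison.} Suppose that $\ell/2<\arctan\tau$. Since $m$ is even, $\psi$ then has no zero in $[-\ell/2,\ell/2]$. By (\ref{eq:second}) and an integration by parts, the left side of (\ref{eq:energy2}) equals $\int_{-\ell/2}^{\ell/2}\psi^2\left((g_\circ/\psi)'\right)^2$. This is positive, because $g_\circ/\psi$ is not identically zero and vanishes at the endpoints. The contradiction shows that $\tan(\ell/2)\ge\tau$. Finally,
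\[
2\delta=\tan\varphi_+-\tan\varphi_-=\frac{2\sin\ell}{\cos\ell+\cos(\varphi_++\varphi_-)}\ge\frac{2\sin\ell}{\cos\ell+1}=2\tan\frac\ell2\ge2\tau,
\]
where the first denominator equals $2\cos\varphi_+\cos\varphi_->0$.
\end{proof}

\section{Proof of Theorem \ref{thm:coupled}}\label{app:coupled}

\begin{proof}
We use a standard congruence invariant; compare \cite{fj}. Let $\bm Z$ be an invertible complex matrix with $(\bm Z-\bm Z^*)/2\ii\succeq0$. Its eigenvalues are nonzero and lie in the closed upper half-plane. Let $\Theta(\bm Z)$ be the sum of their arguments, each taken in $[0,\pi]$. The function $\Theta$ is continuous on this set of matrices and equals $\arg\det\bm Z$ modulo $2\pi$. Since $\det(\bm T^*\bm Z\bm T)=|\det\bm T|^2\det\bm Z$ and $GL_K(\mathbb C)$ is connected, $\Theta(\bm T^*\bm Z\bm T)=\Theta(\bm Z)$ for every invertible $\bm T$.

Fix $s>\sigma_l$, and set $\bm A=-\mathcal F^T$ and
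\[
\bm Z=(\bm A-\ii s\I)^*(\bm A+\ii s\I)=\bm A^T\bm A-s^2\I+\ii s\mathcal D .
\]
The eigenvalues $y_j+\ii c_j$ of $\bm A$ satisfy $y_j\ge\rho:=\rho(\mathcal F)$. So $\bm Z$ is invertible and congruent to $(\bm A+\ii s\I)(\bm A-\ii s\I)^{-1}$. Hence
\[
\Theta(\bm Z)=\sum_{j=1}^K\int_{c_j-s}^{c_j+s}\frac{y_j\,dt}{y_j^2+t^2}\le\sum_{j=1}^K2\arctan\frac s{y_j}\le2K\arctan\frac s\rho .
\]
On the other hand, the span of $\e_1,\dots,\e_h$ contains an $l$-dimensional subspace on which $\|\bm A\bm u\|\le\sigma_l\|\bm u\|$, and $\mathcal D$ vanishes on this subspace. In an orthonormal basis that starts with a basis of it,
\[
\bm Z=\begin{pmatrix}\bm Z_{11}&\bm Z_{12}\\ \bm Z_{12}^*&\bm Z_{22}\end{pmatrix},
\]
where $\bm Z_{11}$ is an $l\times l$ negative definite Hermitian matrix. Thus $\bm Z$ is congruent to $\bm Z_{11}\oplus(\bm Z_{22}-\bm Z_{12}^*\bm Z_{11}^{-1}\bm Z_{12})$, and $\Theta(\bm Z)\ge\pi l$. Letting $s\downarrow\sigma_l$ proves the inequality.

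For sharpness, take $\mathcal F=\F_*$ of order $K$, first with $h=K-1$. The sum of the principal $2\times2$ minors is $\sum_ka_k^2=\binom K2$, and $a_{K-1}^2=(K^2-1)/3$. Therefore
\[
\sum_{l=1}^{K-1}\sigma_l^2=2\sum_{k=1}^{K-1}a_k^2-a_{K-1}^2=\frac{(K-1)(2K-1)}3 .
\]
By expanding $\operatorname{Im}(1+\ii x)^{2K}$, the numbers $\tan^2(\pi l/2K)$, $1\le l\le K-1$, are the roots of $\sum_{j=0}^{K-1}(-1)^j\binom{2K}{2j+1}t^j$. Their sum is $\binom{2K}3/(2K)=(K-1)(2K-1)/3$ as well. So all $K-1$ inequalities are equalities. For smaller $h$, make an orthogonal change of the first $K-1$ coordinates so that they are the left singular vectors in increasing order, and take the first $h$ of them as the data.
\end{proof}

\section{Proof of Theorem \ref{thm:real}}\label{app:real}

\begin{proof}
Scale so that $\rho(\F)=1$. The eigenvalues are then $-y_j$ with $y_j\ge1$, and
\begin{equation}\label{eq:logder}
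-(1+\omega^2)\frac{w'}{w}=2n\omega-2\sum_{j=1}^n(y_j^2-1)\frac{\omega}{\omega^2+y_j^2}.
\end{equation}
Put $\eta_k=\int P_k^2w$, so that $\eta_k=\gamma_k^2\eta_{k-1}$, and $s_k=\sum_{j<k}\gamma_j^2$. By (\ref{eq:rec}), $P_k=\omega^k-s_k\omega^{k-2}+\cdots$. Hence $\omega P_k'=kP_k+2s_kP_{k-2}$ up to terms of lower degree, where $P_{-1}=0$.

Let $H=(1+\omega^2)P_kP_{k-1}$, and write
\[
H'=2\omega P_kP_{k-1}+(P_kP_{k-1})'+\omega^2P_kP_{k-1}'+(\omega P_k')(\omega P_{k-1}).
\]
By orthogonality, the integrals of these four terms against $w$ are $2\eta_k$, $k\eta_{k-1}$, $(k-1)\eta_k$ and $k\eta_k+2s_k\eta_{k-1}$. Since $\deg H\le2n-1$, we have $\int H'w=-\int Hw'$. Using (\ref{eq:logder}) and dividing by $\eta_{k-1}$, we find
\begin{equation}\label{eq:string}
(2n-2k-1)\gamma_k^2=k+2s_k+\frac2{\eta_{k-1}}\sum_{j=1}^n(y_j^2-1)I_k(y_j),\qquad I_k(y):=\int\frac{\omega P_kP_{k-1}}{\omega^2+y^2}\,w .
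\end{equation}

We claim that $I_k(y)>0$ for $y>0$. Let $z=\ii y$. The polynomial $\left(P_{k-1}(\omega)P_k(z)-P_k(\omega)P_{k-1}(z)\right)/(\omega-z)$ has degree less than $k$, so it is orthogonal to $P_k$. Together with parity, this gives
\[
I_k(y)=\int\frac{P_kP_{k-1}}{\omega-z}\,w=\frac{P_{k-1}(z)}{P_k(z)}\int\frac{P_k^2}{\omega-z}\,w=\frac{\ii y\,P_{k-1}(\ii y)}{P_k(\ii y)}\int\frac{P_k^2}{\omega^2+y^2}\,w .
\]
The recurrence (\ref{eq:rec}) shows that $\ii^{-k}P_k(\ii y)>0$ for all $k$, which proves the claim.

For $\F_*$, the last term of (\ref{eq:string}) vanishes, so $(2n-2k-1)a_k^2=k+2\sum_{j<k}a_j^2$. Comparing this with (\ref{eq:string}) gives $\gamma_k\ge a_k$ by induction on $k$. If equality holds for some $k$, then every $y_j$ equals $1$. Since a stable chain is determined by its eigenvalues, $\F=\F_*$.
\end{proof}

\end{document}
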